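\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\X}{{\mathcal{X}_i}}
\newcommand{\Y}{{\mathcal{Y}_i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Nopt}{N_{\rm opt}^q(\delta_s,\cG)}
\newcommand{\mr}{\mathit{minrk}_q(\delta_s,\cG)}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}
\title{A Direct Proof of the Minrank Theorem for Linear Index Codes With Erroneous Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit scalar linear index codes with side information errors (ICSIE), for which the broadcast channel is error-free but up to $\delta_s$ symbols stored at each receiver may be wrong. Kim and No proved that the optimal codelength equals a generalized minrank. We give a shorter, self-contained proof for every finite field, every $\delta_s$, and every side information graph, with no restriction on the decoders. In one direction, a decoder with all-zero side information separates two affine subspaces, which gives a column of a fitting matrix. In the other direction, each column gives an estimate of the wanted packet, and an agreement rule selects the correct one. No intermediate criterion on confusable messages is needed, and the proof itself supplies a decoding procedure. We then deduce the $\delta_s$-cycle theorem of Kim and No. Finally, the argument is extended to linear codes that also correct channel errors.
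\end{abstract}

\begin{IEEEkeywords}
$\delta_s$-cycle, fitting matrix, index codes with side information errors (ICSIE), minrank.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ndex} coding, which goes back to Birk and Kol \cite{BK}, asks how short a broadcast can be when the receivers already store some of the packets. Bar-Yossef {\em et~al.} identified the shortest scalar linear code with the minimum rank of a matrix fitting the side information graph \cite{BBJK}. Lubetzky and Stav showed that nonlinear codes can be shorter \cite{LS}, so linearity of the encoder is an essential hypothesis of this result.

The linear theory has been developed in several directions. Dau {\em et~al.} allowed errors in the channel \cite{DSC}, Byrne and Calderini treated coded side information \cite{BC}, and Maleki {\em et~al.} described linear schemes by interference alignment \cite{MCJ}. Errors in the side information were introduced by Kim and No \cite{KN}. Their main result \cite[Theorem 2]{KN} gives the optimal length of a scalar linear index code with side information errors (ICSIE) as
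\[
\Nopt=\mr .
\]
They later extended their decodability criterion to nonlinear encoders \cite{KN2}. Ghosh and Natarajan studied receivers holding noisy copies of the packets they want, and reduced linear coding in that model to conventional index coding \cite{GN}.

The proof in \cite{KN} passes through a set of confusable message differences. Decodability is first shown, by Hamming spheres, to be equivalent to a condition on that set. The condition is then related, in both directions, to fitting matrices. An explicit decoder takes a further algorithm and theorem.

In this paper, we convert decoders into fitting matrices and fitting matrices into decoders, each in one short paragraph. Two implications thus replace the four in \cite{KN}, and the second is already a decoding procedure. The only tools are the completion of a basis and the factorization of a matrix through its rank. The theorem is that of Kim and No, and the contribution here is the route to it. The earlier ideas used along this route are credited in Remark \ref{re:credit}.

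Section \ref{sec:problem} fixes the model, and Section \ref{sec:main} contains the whole proof of the minrank theorem. Section \ref{sec:cycle} applies it to $\delta_s$-cycles, Section \ref{sec:gecic} adds channel errors, and Section \ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notations}

We write $\F$ for the field with $q$ elements, $Z[n]$ for $\{1,\ldots,n\}$, and $\wt$ for the Hamming weight. Messages and codewords are row vectors. The $j$th row of a matrix $G$ is $G_j$. For an index set $K$, the entries of $\bx$ and the rows of $G$ indexed by $K$ form $\bx_K$ and $G_K$. The row space of $G_K$ is $\spn{G_K}$, which is $\{\bzero\}$ if $K$ is empty. Numbers of cited statements refer to the arXiv versions.

\subsection{Index Coding With Erroneous Side Information}

The model is that of \cite{KN}. A sender holds $\bx\in\F^n$ and broadcasts $\by=\bx G$, where $G\in\F^{n\times N}$, to receivers $R_1,\ldots,R_m$. Receiver $R_i$ wants $x_{f(i)}$ and stores a possibly wrong copy $\hat{\bx}_\X$ of $\bx_\X$, where $\X\subseteq Z[n]\setminus\{f(i)\}$. It does not know where the errors are. The side information graph $\cG$ records the pairs $(f(i),\X)$, and several receivers may want the same packet. Put $\Y=Z[n]\setminus(\{f(i)\}\cup\X)$.

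\begin{definition}\label{def:code}
Let $\delta_s\geq0$ be an integer. We call $G$ a generator matrix of a $(\delta_s,\cG)$-ICSIE if there are functions $D_1,\ldots,D_m$, not necessarily linear, such that
\[
D_i(\bx G,\hat{\bx}_\X)=x_{f(i)}
\]
for all $i\in Z[m]$, all $\bx\in\F^n$, and all $\hat{\bx}_\X$ with $\wt(\bx_\X-\hat{\bx}_\X)\leq\delta_s$. The least $N$ for which such a matrix exists is $\Nopt$.
\end{definition}

\section{Encoding and Decoding of $(\delta_s,\cG)$-ICSIE}\label{sec:main}

In this section, we recall the generalized minrank and prove that it is the optimal codelength.

\subsection{Fitting Matrices}

Let $T_i$ be the family of subsets of $\X$ of size $\min(2\delta_s,|\X|)$. The following restates \cite[Definitions 2 and 3]{KN}.

\begin{definition}
A matrix over $\F$ with $n$ rows fits $\cG$ if it has one column for each pair $(i,S)$ with $i\in Z[m]$ and $S\in T_i$, and this column has $1$ in row $f(i)$ and $0$ in all rows of $\Y\cup S$. The least rank of a fitting matrix is $\mr$.
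\end{definition}

Thus, a product $GU$ fits $\cG$ exactly when, for every $(i,S)$, the corresponding column $\bu$ of $U$ satisfies
\begin{equation}\label{eq:u}
G_{f(i)}\bu=1,\qquad G_j\bu=0\quad\text{for all } j\in\Y\cup S.
\end{equation}

\subsection{Optimal Codelength and Decoding Procedure}

\begin{theorem}[Theorem 2 in \cite{KN}]\label{thm:main}
For all $q$, $\delta_s$, and $\cG$, a matrix $G$ is a generator matrix of a $(\delta_s,\cG)$-ICSIE if and only if $GU$ fits $\cG$ for some matrix $U$. Consequently,
\[
\Nopt=\mr .
\]
\end{theorem}

\begin{IEEEproof}
The first statement implies the second, because a matrix has rank at most $N$ if and only if it is a product $GU$ in which $G$ has $N$ columns.

{\em Necessity}: Fix $(i,S)$ and split $S=S_0\cup S_1$ with $|S_0|,|S_1|\leq\delta_s$. If $\wt(\bx_\X)\leq\delta_s$, then $\hat{\bx}_\X=\bzero$ is allowed, so $D_i(\bx G,\bzero)=x_{f(i)}$. Hence
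\[
D_i(\cdot,\bzero)=0\ \text{ on }\ \spn{G_{\Y\cup S_0}},
\qquad
D_i(\cdot,\bzero)=1\ \text{ on }\ G_{f(i)}+\spn{G_{S_1}}.
\]
These two sets are therefore disjoint, that is, $G_{f(i)}\notin\spn{G_{\Y\cup S}}$. Take a basis of $\spn{G_{\Y\cup S}}$, append $G_{f(i)}$, and complete it to a basis of $\F^N$. The coordinate along $G_{f(i)}$ is a linear map $\by\mapsto\by\bu$, and $\bu$ satisfies (\ref{eq:u}).

{\em Sufficiency}: For each $S\in T_i$, receiver $R_i$ uses column $(i,S)$ of $U$, say $\bu$, to compute
\[
t_S=(\by-\hat{\bx}_\X G_\X)\bu=x_{f(i)}+\sum_{j\in\X\setminus S}(x_j-\hat{x}_j)G_j\bu ,
\]
where the second equality follows from (\ref{eq:u}). It outputs a value $c$ for which there is a set $P\subseteq\X$ with $|P|\leq\delta_s$ such that $t_S=c$ for all $S\in T_i$ containing $P$. The value $x_{f(i)}$ qualifies, with $P$ the set of error positions. No other value qualifies, because any two such sets $P$ lie in a common $S\in T_i$.
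\end{IEEEproof}

The next example shows the decoding rule on the code of \cite[Example 1]{KN}.

\begin{example}
Let $q=2$, $m=n=4$, $\delta_s=1$, $f(i)=i$, and $\X=Z[4]\setminus\{i\}$, and let $\by=(x_1+x_4,\,x_2+x_4,\,x_3+x_4)$. For $R_4$, the three unit vectors solve (\ref{eq:u}) and give
\[
t_{\{2,3\}}=y_1-\hat{x}_1,\qquad t_{\{1,3\}}=y_2-\hat{x}_2,\qquad t_{\{1,2\}}=y_3-\hat{x}_3 .
\]
A value qualifies exactly when at least two of these estimates equal it, so the rule is a majority vote.
\end{example}

\begin{remark}\label{re:credit}
For $\delta_s=0$, (\ref{eq:u}) is the usual interference alignment condition \cite{MCJ}, the condition $G_{f(i)}\notin\spn{G_\Y}$ appears in \cite[Corollary 3.10]{DSC}, and rank factorization is used in \cite[Lemma III.9]{BC}. Splitting $2\delta_s$ positions into two halves is the classical device relating error correction to minimum distance. The agreement rule is an exact, finite-field version of an idea from state estimation under sensor attacks \cite{CWH}. There, estimates that omit twice as many sensors as can be attacked are tested for consistency.
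\end{remark}

\begin{remark}
The proof in \cite{KN} is also elementary, and the saving is in its intermediate steps. The set $\mathcal{I}(q,\cG,\delta_s)$, the Hamming sphere criterion \cite[Theorem 1]{KN}, and its verification for fitting matrices \cite[Lemma 1]{KN} are not used here. The argument by contradiction in the orthogonal complement of an enlarged column space is replaced by reading off one coordinate. The sufficiency paragraph also provides an explicit decoder, for which \cite{KN} uses two parity check matrices, Algorithm 1, and Theorem 3. We do not claim that this decoder is faster.

Alternatively, one could follow the approach of \cite{GN} and replace $R_i$ by conventional receivers with side information $\X\setminus S$ for $S\in T_i$. That route needs a proof that the two problems are equivalent, followed by a proof of the conventional minrank theorem. The argument above needs neither, and it contains the conventional theorem as the case $\delta_s=0$.
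\end{remark}

\section{$\delta_s$-Cycles and Codelength of $(\delta_s,\cG)$-ICSIE}\label{sec:cycle}

In this section, we deduce the criterion of Kim and No for linear coding to save a transmission. The generalized independent sets and Lemma 2 of \cite{KN} are not needed.

\begin{definition}
Let $\Phi$ be the family of nonempty sets $B\subseteq Z[n]$ such that $|\X\cap B|\geq2\delta_s+1$ whenever $f(i)\in B$. These are the packet sets of the $\delta_s$-cycles in \cite{KN}, where nonemptiness is implicit.
\end{definition}

\begin{theorem}[Theorem 4 in \cite{KN}]
$\Nopt=n$ if and only if $\Phi$ is empty.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:main}, $\Nopt=n$ if and only if every fitting matrix has linearly independent rows.

{\em Sufficiency}: Let $\Phi$ be empty, let $A$ fit $\cG$, and let $\bz\neq\bzero$ have support $B$. Since $B\notin\Phi$, there are $i$ and $S\in T_i$ with $f(i)\in B$ and $\X\cap B\subseteq S$. Column $(i,S)$ of $A$ vanishes on $B\setminus\{f(i)\}$, so the corresponding entry of $\bz A$ is $z_{f(i)}\neq0$.

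{\em Necessity}: Let $B\in\Phi$, and write $\be_j$ for the $j$th unit column. If $f(i)\notin B$, take $\be_{f(i)}$ as column $(i,S)$. Otherwise, take $\be_{f(i)}-\be_j$ with $j\in(\X\cap B)\setminus S$, which exists because $|S|\leq2\delta_s$. The resulting matrix fits $\cG$, and its rows indexed by $B$ sum to zero.
\end{IEEEproof}

\section{Generalized Error Correcting Index Codes}\label{sec:gecic}

Suppose now that $R_i$ receives $\by=\bx G+\bm{\epsilon}$ with $\wt(\bm{\epsilon})\leq\delta_c$. If decoders as in Definition \ref{def:code} recover the wanted packets for every such $\bm{\epsilon}$, then $G$ is a generator matrix of a generalized error correcting index code, or $(\delta_s,\delta_c,\cG)$-GECIC \cite{KN}. The proof of Theorem \ref{thm:main} carries over by treating channel positions like side information positions. Let $\mathcal{L}$ be the family of subsets of $Z[N]$ of size $\min(2\delta_c,N)$.

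\begin{theorem}[Generalization of Theorem \ref{thm:main}]
For $G\in\F^{n\times N}$, the following are equivalent.
\begin{enumerate}
\item $G$ is a generator matrix of a $(\delta_s,\delta_c,\cG)$-GECIC.
\item For all $i\in Z[m]$, $S\in T_i$, and $L\in\mathcal{L}$, some $\bu$ satisfies (\ref{eq:u}) and $\bu_L=\bzero$.
\item $\wt(\bz G)\geq2\delta_c+1$ whenever $z_{f(i)}\neq0$ and $\wt(\bz_\X)\leq2\delta_s$ for some $i\in Z[m]$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $I$ be the $N\times N$ identity matrix. A vector $\bz$ violating 3) can be scaled so that $z_{f(i)}=1$. Hence 3) says precisely that
\begin{equation}\label{eq:span}
G_{f(i)}\notin\spn{G_{\Y\cup S}}+\spn{I_L}
\quad\text{for all } i\in Z[m],\ S\in T_i,\ L\in\mathcal{L}.
\end{equation}

1) $\Rightarrow$ 3): Split $S$ as before, and split $L=L_0\cup L_1$ with $|L_0|,|L_1|\leq\delta_c$. The function $D_i(\cdot,\bzero)$ is $0$ on $\spn{G_{\Y\cup S_0}}+\spn{I_{L_0}}$ and $1$ on $G_{f(i)}+\spn{G_{S_1}}+\spn{I_{L_1}}$. These sets are therefore disjoint, which is (\ref{eq:span}).

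3) $\Rightarrow$ 2): Append $G_{f(i)}$ to a basis of the subspace in (\ref{eq:span}), complete it to a basis of $\F^N$, and take the coordinate along $G_{f(i)}$.

2) $\Rightarrow$ 1): With the vector $\bu$ for $(i,S,L)$, receiver $R_i$ computes
\[
t_{S,L}=(\by-\hat{\bx}_\X G_\X)\bu
=x_{f(i)}+\sum_{j\in\X\setminus S}(x_j-\hat{x}_j)G_j\bu+\sum_{k\notin L}\epsilon_k u_k .
\]
It outputs a value $c$ for which there are $P\subseteq\X$ and $Q\subseteq Z[N]$ with $|P|\leq\delta_s$ and $|Q|\leq\delta_c$ such that $t_{S,L}=c$ whenever $P\subseteq S$ and $Q\subseteq L$. The true error positions show that $x_{f(i)}$ qualifies. Any two such pairs $(P,Q)$ lie in a common pair $(S,L)$, so no other value does.
\end{IEEEproof}

\begin{remark}
The equivalence of 1) and 3) is \cite[Theorem 1]{KN}, and no simplification is claimed for that equivalence alone. Statement 2) adds an explicit decoder for the case in which both kinds of errors occur.
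\end{remark}

\section{Conclusions}\label{sec:conclusion}

We gave a direct proof of the theorem of Kim and No that the optimal length of a scalar linear ICSIE equals the generalized minrank. Decoders evaluated at all-zero side information produce a fitting matrix, and a fitting matrix produces decoders through an agreement rule. The $\delta_s$-cycle theorem then follows by examining dependencies among the rows of a fitting matrix. The same two steps also characterize the generator matrices of the GECIC.

\end{document}
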